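# The price of uncensoring current status data in ultrahigh-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Summary.** A current status observation records only whether a response falls below an independent inspection time. Consider $n$ such observations from a regression with $p$ covariates and at most $k$ nonzero coefficients. We ask when they can be converted, with vanishing total variation error, into an uncensored sample with the same covariates and coefficients and a larger noise level $\sigma$. Such a conversion makes every method for uncensored data available. We assume a known increasing link, a known smooth error law, an essentially bounded linear predictor and sub-Gaussian covariates. Our converses are for an intercept and independent normal covariates with $p\ge n^5$.

For a known inspection density, we determine exactly which $\sigma$ are attainable in each range $n^{(J-1)/J}\ll k\log p\ll n^{J/(J+1)}$. A constant inflation of the errors suffices if and only if $k\log p\le n^{1-\gamma}$ for some $\gamma>0$. This holds for logistic and Student errors, and for normal errors when the inspection density is bounded below by a multiple of a normal density. For normal errors and the best inspection density, the least variance inflation has order $\log n/\log\{\log n+n/(k\log p)\}$ at every sparsity level. An explicit algorithm attains this order.

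**Key words:** Comparison of experiments; Convex order; Current status data; Generalized linear model; Ultrahigh dimension; Variable selection.

## 1 Introduction

In many survival studies each subject is examined once, and one learns only whether the event has already occurred. Tian, Wang and Song (2014) studied SCAD-penalized likelihood for such data in a continuous generalized linear model, under the condition $p^3/n\to0$. They point out that current status data carry much less information than complete or right-censored data, so that existing variable selection theory does not carry over. They leave ultrahigh dimension open.

One could respond by rebuilding that theory one procedure at a time. We ask instead whether the censoring can be removed once for all procedures, and at what price.

Synthetic responses for censored or binary data usually reproduce a conditional mean (Koul, Susarla and Van Ryzin, 1981; Lewbel, 2000). This does not suffice for methods that rely on the error distribution. For a bounded response and uniform inspection times, subtractive dithering returns the response plus independent uniform noise (Roberts, 1962; Gray and Stockham, 1993). Chen et al. (2022) and Hill and Slawski (2026) analyze particular sparse estimators from dithered one-bit data.

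Our question belongs to the comparison of experiments (Blackwell, 1953; Le Cam, 1964). Grama and Nussbaum (1998) showed that smooth nonparametric generalized linear models are asymptotically equivalent to normal regressions with the same Fisher information. The closest work is by Lou, Bresler and Pananjady (2024, 2025). They transform uniform, Laplace, Erlang and normal location models into other models, one observation at a time. Applied to $n$ responses with a normal target, their bounds call for a noise level that grows with $n$. We know of no earlier result that identifies the attainable noise levels for a sparse censored regression.

We prove three theorems, under the conditions of Section 3.

1. The attainable noise levels are described exactly by a convex order between higher-order scores. The order is set by $k\log p$. Matching Fisher information is not enough.
2. For the usual error laws, the price is bounded precisely when $k\log p\le n^{1-\gamma}$ for some $\gamma>0$. Normal errors need a lower bound on the inspection density.
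3. For normal errors, we bound the growth of the price from both sides in terms of the tail of the inspection density.

The positive results allow any $p$ and unknown, correlated sub-Gaussian covariates. The converses use independent normal covariates with $p\ge n^5$. They cover all conversions that retain the covariates, including those that process the whole sample jointly.

Section 2 sets up the problem and Section 3 states the theorems. Section 4 gives the algorithm and examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Model and conversions

### 2.1 Continuous generalized linear model with current status data

Let
$$Y=g(\beta^\top X)+\varepsilon,\qquad \delta=I(Y\le Z),\tag{2.1}$$
where $X\in\mathbb R^p$, $Z$ and $\varepsilon$ are independent. The function $g$ is known. The error has known density $f$ and distribution function $F$, and $Z$ has density $h$. We observe $n$ independent copies of $(X,W)$, where $W=(Z,\delta)$. Write $\mu_i=g(\beta^\top X_i)$, and let $P_t$ be the law of $W_i$ given $\mu_i=t$.

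The integers $2\le k\le p$ may depend on $n$. For a fixed $M>0$, put
$$\Theta_n=\{\beta:\ \|\beta\|_0\le k,\ \Pr(|\beta^\top X|>M)\le n^{-2}\}.$$
Let $\mathcal T=g([-M,M])$ and $M_0=\max_{t\in\mathcal T}|t|$.

### 2.2 Conversion to uncensored data

The target model is
$$Y^\sigma=g(\beta^\top X)+\sigma\xi,\tag{2.2}$$
where $\xi$ is independent of $X$ and has density $q$. The main case is $q=f$. Let $Q_t$ be the law of $t+\sigma\xi$.

A *conversion* is a randomized map from the observed sample to responses $\mathbf Y^*\in\mathbb R^n$. With $\mathbf X$ the design matrix, its error is
$$\sup_{\beta\in\Theta_n}\mathrm{TV}\{\mathcal L_\beta(\mathbf X,\mathbf Y^*),\ \mathcal L_\beta(\mathbf X,\mathbf Y^\sigma)\}.$$
Let $\Delta_n(\sigma)$ be the infimum of the error over all conversions.

### 2.3 A penalized pilot estimator

Our conversions begin with a rough estimate. On a subsample of size $m$, let $\tilde\beta$ minimize
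$$\frac1m\sum_i\Big\{\delta_i\,b^\top X_i-\int_0^{b^\top X_i}F(Z_i-g(x))\,dx\Big\}+\lambda\|b\|_1,\tag{2.3}$$
with $\tilde\beta=0$ if there is no minimizer. This is a matching loss in the sense of Auer, Herbster and Warmuth (1996). It is convex whenever $g$ is increasing.

## 3 Asymptotic properties of conversions

Let $p_t$ be the density of $P_t$. For $J\ge1$, define the score vectors of Bhattacharyya (1946),
$$B_t=\Big(\frac{\partial_t^jp_t(W)}{p_t(W)}\Big)_{1\le j\le J}\ \text{ with } W\sim P_t,\qquad \tilde B_\sigma=\Big(\frac{(-1)^jq^{(j)}(\xi)}{\sigma^jq(\xi)}\Big)_{1\le j\le J}.$$
Let $\Sigma_J$ be the set of $\sigma>0$ such that
$$E\Psi(\tilde B_\sigma)\le E\Psi(B_t)\quad\text{for all }t\in\mathcal T\text{ and all convex }\Psi:\mathbb R^J\to\mathbb R.\tag{3.1}$$
Put $\sigma_J=\inf\Sigma_J$. Condition (3.1) concerns a single subject and does not involve $n$, $p$ or the covariates. For $J=1$ it is the criterion for local comparison of experiments (Torgersen, 1991). Bonhomme, Jochmans and Weidner (2024) use such vectors to construct higher-order orthogonal estimating equations.

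We use the following conditions.

**(A1)** $g$ is continuously differentiable and $g'>0$.

**(A2)** $f$ is positive and infinitely differentiable, and $\int|f^{(j)}|\le C^jj!$ for some $C$ and all $j$. For some $u_0>0$ and every $j\ge0$,
$$\sup_{|u|\le u_0}E\bigg[\Big|\frac{f^{(j)}(\varepsilon-u)}{f(\varepsilon)}\Big|^4+\Big|\frac{f(\varepsilon)}{f(\varepsilon-u)}\Big|^2\bigg]<\infty .$$
The same holds for $q$.

**(A3)** For a constant $M_1$ and every unit vector $v$, $\|v^\top X\|_{\psi_2}\le M_1$ and $E(v^\top X)^2\ge1/M_1$.

**(A4)** The first coordinate of $X$ is 1, the others are independent standard normal, and $p\ge n^5$.

The normal, logistic, Student and extreme value densities satisfy (A2). The bound on $\int|f^{(j)}|$ follows from Cauchy's formula in a strip. Condition (A4) implies (A3) and is used only for converses.

**Theorem 3.1 (Exact threshold).** *Assume (A1) and (A2). Fix a known density $h$, an integer $J\ge1$ and $\sigma>0$.*

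*(1) If (A3) holds, $k\log p=o(n^{J/(J+1)})$ and $\sigma\in\Sigma_J$, then $\Delta_n(\sigma)\to0$.*

*(2) If (A4) holds, $k\log p/n^{(J-1)/J}\to\infty$ and $\sigma\notin\Sigma_J$, then $\Delta_n(\sigma)\to1$.*

**Remark 3.1** The set $\Sigma_J$ equals $[\sigma_J,\infty)$ when $J=1$, because scores have mean zero. The same is true when $q$ is normal, because one can add noise. Taking $\Psi(x)=x_1^2$ in (3.1) compares Fisher informations. Example 1 shows that this comparison is strictly weaker than the convex order.

**Theorem 3.2 (Bounded price).** *Assume (A1) and (A2), and fix a known density $h$. Then $\sigma_J\to\infty$ as $J\to\infty$. Every $\sigma_J$ is finite in each of the following cases:*

*(a) $q^{(j)}/q$ is bounded for each $j$, as for logistic or Student $q$;*

*(b) $f$ and $q$ are standard normal, and $h(z)\ge ce^{-z^2/c}$ for some $c>0$.*

*In these cases, if (A3) holds and $k\log p\le n^{1-\gamma}$ for some $\gamma>0$ and all large $n$, then $\Delta_n(\sigma)\to0$ for a constant $\sigma$. If (A4) holds and there is no such $\gamma$, then $\limsup_n\Delta_n(\sigma)=1$ for every constant $\sigma$.*

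The next theorem holds at every sparsity level and lets $h$ and $\sigma$ depend on $n$. Put
$$N=\frac{n}{k\log p},\qquad L=\frac{\log n}{\log(\log n+N)},\qquad \bar h(y)=\Pr(y\le Z-\varepsilon<y+1).$$
For large $n$, $1/2\le L\le\log n/\log\log n$.

**Theorem 3.3 (Growth of the price).** *Assume (A1), and let $f$ and $q$ be standard normal. There are constants $c,C>0$, not depending on $h$, with the following properties.*

*(1) Assume (A3) and $\sigma\le n^{1/10}$. The error of the algorithm in Section 4.1, which does not use $h$, tends to zero uniformly over all $h$ with $\int_{-1}^1h\ge1/\log n$ and*
$$h(z)\ge\frac C\sigma\exp\Big\{-\frac{\sigma^2}{C}\big(|z|-C\sqrt L\big)_+^2\Big\}\quad\text{for all }z.\tag{3.2}$$

*(2) Assume (A4). Even when $h$ is known, $\Delta_n(\sigma)\to1$ if*
$$1\le\sigma\le c\Big\{\min_{|y|\le c\sqrt L}\bar h(y)+e^{-cL}\Big\}^{-1}.\tag{3.3}$$

**Remark 3.2** The values of $\bar h$ at the integers sum to one. Hence the right side of (3.3) is at least a constant multiple of $\sqrt L$ for every $h$. The $N(0,L)$ density satisfies the conditions of part (1) with $\sigma$ a constant multiple of $\sqrt L$. The least variance inflation over inspection densities therefore has order $L$. Without sparsity, this order is $\log n/\log\log n$.

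## 4 Algorithm and examples

### 4.1 Computational algorithm

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For an even $J\ge2$, put
$$R=7\sqrt J,\qquad R'=2R+M_0,\qquad \rho=1/\sigma,\qquad \tau=(1-\rho^2)^{1/2}.$$
Lemma A.3 constructs a density $v$ on $[-R,R]$ whose first $J$ moments are those of $\phi$. Write $v_\tau(x)=v(x/\tau)/\tau$, and define
$$a(x,z)=\frac{\rho(x-\rho z)}{\tau^2}\,\frac{\phi(x)\,v_\tau(z-\rho x)}{\phi(z)},\qquad h_0(z)=3\rho\,e^{-\sigma^2(|z|-R')_+^2/4}.$$
With $a_\pm$ the positive and negative parts of $a$, let
$$\Lambda_u(x)=\int\{\Phi(u-z)a_+(x,z)+\Phi(z-u)a_-(x,z)\}\,dz,$$
$$\kappa_t(x)=\phi(x)-\Lambda_0(x)-\tfrac1{40}I(|t+\sigma x|\le\sigma).$$
The algorithm takes $J=2\lceil60L\rceil$.

**Step 1.** Put each subject in a training set independently with probability $1/20$. Give each training subject an independent response $Y_i^*$ that is uniform on $[-\sigma,\sigma]$.

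**Step 2.** If $N\ge(\log n)^{16}$, compute (2.3) on the training set with $\lambda=(\log n)\sqrt{\log p/n}$. Otherwise set $\tilde\beta=0$. Let $t_i$ be the point of $\mathcal T$ nearest to $g(\tilde\beta^\top X_i)$.

**Step 3.** Draw as many independent tickets as there are remaining subjects. A ticket shows a time with sub-probability density $h_0$, and is otherwise blank. Cut the line into cells of length $n^{-2/3}$. Assign the tickets in each cell at random to distinct subjects whose $Z_i$ lie in that cell, and give blanks to the others. If some cell has too few subjects, assign all tickets by a uniform random permutation instead. Call the ticket of subject $i$ $U_i$.

**Step 4.** For a nonblank ticket, draw $x_i$ from the sub-probability density
$$\frac{20}{19}\,\frac{a_\pm(x,U_i-t_i)}{h_0(U_i)},$$
using $a_+$ if $\delta_i=0$ and $a_-$ if $\delta_i=1$. With the remaining probability, or for a blank ticket, draw $x_i$ from the density proportional to $\kappa_{t_i}$. Return $Y_i^*=t_i+\sigma x_i$.

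The computation consists of one convex program and one-dimensional random draws. Step 3 replaces the unknown $h$ by the known $h_0$. It is valid because $Z$ is independent of $X$.

### 4.2 Examples

**Example 1.** Let $f$, $q$ and $h$ be standard logistic, and take $J=1$ and $t=0$. Then $B_0$ has density $1-|x|$ on $[-1,1]$, and $\tilde B_\sigma$ is uniform on $[-1/\sigma,1/\sigma]$. The convex order at this $t$ requires
$$\sigma(\sigma^{-1}-b)_+^2/4\le(1-b)_+^3/6\quad\text{for all }b\ge0.$$
This holds exactly when $\sigma^2\ge9/4$. Fisher information requires only $\sigma^2\ge2$.

**Example 2.** Take normal errors and (A4), and let $L\to\infty$. For a fixed $h$ as in Theorem 3.2(b), condition (3.2) holds with $\sigma$ a large multiple of $1/\inf_{|z|\le2C\sqrt L}h(z)$. The two parts of Theorem 3.3 give the following orders.

| Inspection density | Least attainable noise level |
|---|---|
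| $N(0,L)$ | $\sigma\asymp L^{1/2}$ |
| Cauchy | $\sigma\asymp L$ |
| Logistic | $\log\sigma\asymp L^{1/2}$ |
| Fixed normal | $\log\sigma\asymp L$ |

### 4.3 Application to variable selection

Suppose a conversion has vanishing error. For any procedure and any loss in $[0,1]$, the risk on converted data then differs from the risk in (2.2) by $o(1)$, uniformly on $\Theta_n$. In the other direction, an uncensored sample can always be censored. Thus, for $q=f$, the minimax risks of every such decision problem satisfy
$$\mathcal R_{\rm uncensored}(1)\le\mathcal R_{\rm current\ status}\le\mathcal R_{\rm uncensored}(\sigma)+o(1).$$

For the identity link and normal errors, this transfers the strong oracle property of SCAD least squares (Fan, Xue and Zou, 2014). It also transfers, asymptotically, two guarantees that rest on normal responses: false discovery rate control by knockoffs (Barber and Candès, 2015), and the unconditional coverage of the post-Lasso intervals of Lee et al. (2016). Each holds under the conditions that its authors impose on the uncensored model, with noise level $\sigma$.

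## 5 Discussion

A conversion serves all decision problems at once, so its price can exceed the loss in any one familiar problem. In particular, an efficient estimator on converted data need not be efficient for the original data.

The converses concern conversions that keep the design matrix, and the exponent in $p\ge n^5$ is not optimized. At a boundary $k\log p\asymp n^{J/(J+1)}$, Theorem 3.1 only places the price between $\sigma_J$ and $\sigma_{J+1}$. The constants in Section 4.1 were chosen for the proof and are too large for practical use. The case of an unknown error distribution is not covered.

## A Appendix

Replacing $g$ outside $[-M,M]$ by its tangent lines changes the law of each sample by at most $1/n$ in total variation. We make this replacement throughout, including in (2.3), so that $c\le g'\le C$. Constants may change from line to line, and $n$ is large.

For any randomized test $\chi(W)\in[0,1]$, we have $\int\chi\,dP_u=\int\tilde\chi(x)f(x-u)\,dx$ for some $0\le\tilde\chi\le1$. Therefore
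$$\Big|\partial_u^j\int\chi\,dP_u\Big|\le\int|f^{(j)}|,\qquad \partial_t^j\int\chi\,dP_t=E[B_{t,j}\,\chi].\tag{A.1}$$
The analogous facts hold for $Q_u$. For normal errors the bound is at most $\sqrt{j!}$, and this is also true for $Q_u$ if $\sigma\ge1$. Coupling through $(Z,\varepsilon)$ gives
$$\mathrm{TV}(P_y,P_{y+1})\le\bar h(y).\tag{A.2}$$

Theorem 3.1 needs two lemmas. The first uses the convexity argument of van de Geer (2008).

**Lemma A.1** *Assume (A1) and (A3). Let $f$ be positive and continuous, and let $Z$ have any law with $\Pr(|Z|\le M_2)\ge\pi$, where $M_2$ is fixed. Suppose $m\ge n/40$, $\lambda=\omega\sqrt{\log p/n}$ and $\lambda\sqrt k/\pi\to0$. Then, uniformly on $\Theta_n$, $\|\tilde\beta-\beta\|\le C\lambda\sqrt k/\pi$ with probability at least $1-C/\omega$.*

**Proof.** Put $\eta=\beta^\top X$. Given $(X,Z)$, the expected increase of the loss from $\beta$ to $\beta+v$ is
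$$\int_0^{v^\top X}\{F(Z-g(\eta))-F(Z-g(\eta+x))\}\,dx\ge0 .$$
It is at least $c(v^\top X)^2$ when $|\eta|\le M$, $|v^\top X|\le D$ and $|Z|\le M_2$. Take $\|v\|\le1$ and a large constant $D$. By (A3) and the Cauchy–Schwarz inequality, the first two restrictions remove at most half of $E(v^\top X)^2$. So the expected increase is at least $c\pi\|v\|^2$.

Let $\varrho=4\lambda\sqrt k/(c\pi)$ and $\mathcal B=\{v:\|v\|\le\varrho,\ \|v\|_1\le4\sqrt k\varrho\}$. The loss is 1-Lipschitz in $b^\top X$. By symmetrization and contraction, the supremum over $\mathcal B$ of the absolute centered empirical increase has mean at most $C\sqrt k\varrho\sqrt{\log p/n}$. It is thus at most $\lambda\sqrt k\varrho$ with probability at least $1-C/\omega$.

Also $\|\beta+v\|_1-\|\beta\|_1\ge\|v\|_1-2\sqrt k\|v\|$. On $\mathcal B$, the increase of (2.3) is therefore at least
$$c\pi\|v\|^2+\lambda\|v\|_1-3\lambda\sqrt k\varrho .$$
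This is positive on the boundary of $\mathcal B$. By convexity, minimizers exist and all lie in $\beta+\mathcal B$. ∎

The second lemma turns a statement about arbitrary conversions into an inequality for one subject. Its first step is a soft-covering argument in the spirit of Wyner (1975).

**Lemma A.2** *Assume (A1), (A2) and (A4). Let $r^2=c_1\min\{1/N,(\log n)^{-2}\}$, where $c_1>0$ is a small constant not depending on $h$. Fix an integer $d$ and $t=g(\eta_0)$ with $|\eta_0|<M$. For each $n$, let $E_1,\dots,E_d$ partition $\mathbb R$, and let $w_1,\dots,w_d$ be supported on $[t,t+r]$ with $|w_l|\le\Omega/r$. Put*
$$G=\sum_l\int w_l(u)Q_u(E_l)\,du-\sup_{A_1,\dots,A_d}\sum_l\int w_l(u)P_u(A_l)\,du,$$
*where the supremum is over partitions of the sample space of $W$. If $\sqrt n\,G/\Omega\to\infty$, then $\Delta_n(\sigma)\to1$. Here $h$, $\sigma$ and $\Omega$ may depend on $n$.*

**Proof.** Take $s=\min(k-1,n)$ disjoint blocks, each of $m=\lfloor(p-1)/s\rfloor\ge p/(2n)$ normal covariates. Draw $\beta$ as follows. The intercept is $\eta_0$, one uniformly chosen covariate in each block has coefficient $\theta=r/\sqrt s$, and the other coefficients are zero. Then $\beta\in\Theta_n$ and $\theta^2\le2c_1\log p/n$.

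Let $\zeta_1,\dots,\zeta_s\in\mathbb R^n$ be the chosen columns. The means $\mu_i=g(\eta_0+\theta\sum_j\zeta_{ji})$ are i.i.d., with a density $f_\mu$ that is at least $c/r$ on $[t,t+r]$. Fix a conversion, and set $T_i=l$ when $Y_i^*\in E_l$.

*Step 1: the design can be replaced by an independent one.* Generate $\zeta$ and $\mathbf W=(W_i)$ from the model. Before applying the conversion, replace the chosen columns of the first $j$ blocks by fresh normal vectors. Let $H_j$ be the resulting law of $(\zeta,\mathbf W,T)$. Then $H_0$ is the true law. Under $H_s$, $T$ and $\zeta$ are independent given $\mathbf W$.

To compare $H_{j-1}$ with $H_j$, condition on $\mathcal D=(\mathbf W,(\zeta_{j'})_{j'\ne j})$. Let $\Gamma$ be the conditional density of $\zeta_j$ relative to $N(0,I_n)$. Let $\nu$ be the conditional law of $T$ under $H_j$. Let $\nu_e(\cdot\mid x)$ be this law given also that column $e$ of block $j$, as supplied to the conversion, equals $x$. Given $\mathcal D$ and $\zeta_j=x$, the law of $T$ is $\nu$ under $H_j$, and it is $m^{-1}\sum_e\nu_e(\cdot\mid x)$ under $H_{j-1}$.

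Under $H_j$, the supplied columns of block $j$ are independent given $\mathcal D$. Their mutual informations with $T$ therefore sum to at most $n\log d$. Let $x\sim N(0,I_n)$ be independent of $\mathcal D$. The Cauchy–Schwarz and Pinsker inequalities give
$$\mathrm{TV}(H_{j-1},H_j)\le\frac1m\sum_eE\big[\Gamma(x)\,\mathrm{TV}\{\nu_e(\cdot\mid x),\nu\}\big]\le\Big\{E\Gamma(x)^2\,\frac{n\log d}{2m}\Big\}^{1/2}.$$

For one subject, fix $Z_i$ and the other chosen columns. Let $\pi(\zeta_{ji})$ be the conditional probability that $\delta_i=1$, and let $\bar\pi$ be its mean over $\zeta_{ji}$. Bayes' formula gives
$$E\Gamma(x)^2=\Big\{1+E\frac{\operatorname{Var}\pi}{\bar\pi(1-\bar\pi)}\Big\}^n .$$
Since $f(y)=\operatorname{Cov}\{(f'/f)(\varepsilon),I(\varepsilon\le y)\}$, we have $f^2\le CF(1-F)$. The Gaussian Poincaré inequality and Jensen's inequality yield
$$\operatorname{Var}\pi\le E(\pi')^2\le C\theta^2E\{\pi(1-\pi)\}\le C\theta^2\bar\pi(1-\bar\pi).$$
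So $E\Gamma(x)^2\le e^{Cn\theta^2}\le p^{1/10}$ if $c_1$ is small. Summing over $j$,
$$\mathrm{TV}(H_0,H_s)\le Cn^2p^{-9/20}\le Cn^{-1/4}.$$

*Step 2: a distinguishing statistic.* Put $\alpha_l=w_l/f_\mu$, so that $|\alpha_l|\le C\Omega$, and let $S=n^{-1}\sum_i\alpha_{T_i}(\mu_i)$. Write $G=G_Q-G_P$ for the two terms defining $G$.

If $T$ is computed from an uncensored sample, the pairs $(\mu_i,T_i)$ are i.i.d. Hence $S=G_Q+O_P(\Omega/\sqrt n)$.

Under $H_s$, the $\mu_i$ are independent given $(\mathbf W,T)$, with laws $\mathcal L(\mu_i\mid W_i)$. Put $\bar\alpha_l(W)=E\{\alpha_l(\mu)\mid W\}$. Chebyshev's inequality gives, uniformly over conversions,
$$S\le\frac1n\sum_i\max_l\bar\alpha_l(W_i)+O_P(\Omega/\sqrt n)=G_P+O_P(\Omega/\sqrt n).$$
By Step 1, the event $S>G_Q-G/2$ has probability tending to zero for converted data. Its probability tends to one for uncensored data. For fixed $\beta$, this event depends only on the design and the responses. Averaging over $\beta$ shows that the error of every conversion is at least $1-o(1)$. ∎

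**Proof of Theorem 3.1.** (1) Strassen's (1965) theorem states that if integrable random vectors satisfy $E\Psi(U)\le E\Psi(V)$ for all convex $\Psi$, then they have a coupling with $E(V\mid U)=U$. Apply it to $\tilde B_\sigma$ and $B_t$. Then draw $W$ given $B_t$ and $\xi$ given $\tilde B_\sigma$, conditionally independently. This gives a coupling of $W\sim P_t$ and $\xi\sim q$ with
$$E(B_t\mid\xi)=\tilde B_\sigma.\tag{A.3}$$
Let $K_t$ be the kernel that draws $\xi$ given $W$ and returns $t+\sigma\xi$.

Relative to $Q_t$, the laws $K_tP_{t+u}$ and $Q_{t+u}$ have densities
$$\ell^*=E\{p_{t+u}(W)/p_t(W)\mid\xi\},\qquad \ell=q(\xi-u/\sigma)/q(\xi).$$
The ratio $p_{t+u}/p_t$ is the conditional expectation of $f(\varepsilon-u)/f(\varepsilon)$ given $W$. By (A2), both $\ell^*$ and $\ell$ have Taylor expansions of order $J$ in $u$, with remainders $O(|u|^{J+1})$ in $L^4$. The coefficients agree by (A.3). For small $u$, uniformly in $t$, the squared Hellinger distance is therefore at most
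$$E\{(\ell^*-\ell)^2/\ell\}\le\|\ell^*-\ell\|_4^2\,\|1/\ell\|_2\le C|u|^{2J+2}.\tag{A.4}$$

We now use the two-stage localization of Nussbaum (1996). Choose $\omega\to\infty$ so slowly that $n(\omega^2/N)^{J+1}\to0$. Compute $\tilde\beta$ on the first half of the sample. For each subject in the second half, let $t_i$ be the point nearest to $g(\tilde\beta^\top X_i)$ in a finite $1/n$-net of $\mathcal T$, and apply $K_{t_i}$.

If $\mu_i\in\mathcal T$, then $|\mu_i-t_i|\le C|X_i^\top(\tilde\beta-\beta)|+1/n$. Lemma A.1 and (A3) give $\sum_i|\mu_i-t_i|^{2J+2}=o_P(1)$, uniformly on $\Theta_n$. By (A.4), at total variation cost $o(1)$ we may replace the new responses by true responses from (2.2). Given $\mathbf X$, these are independent of the first half.

For such responses, the indicators $I(Y_i^\sigma\le0)$ are current status data with $Z\equiv0$ and error $\sigma\xi$. Lemma A.1 applied to them gives a second pilot, independent of the first half. Use it to convert the first half in the same way. The total error is $o(1)$.

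(2) A finite convex function is an increasing limit of maxima of finitely many affine functions. So (3.1) fails for some $t$ and some $\Psi(x)=\max_{l\le d}(c_{l0}+\sum_jc_{lj}x_j)$. The maps $t\mapsto\partial_t^jp_t$ are continuous in $L^1$, so $E\Psi(B_t)$ is continuous in $t$. We may therefore take $t$ in the interior of $\mathcal T$.

Let $E_l$ be the set of values of $t+\sigma\xi$ at which $l$ is the first maximizing index in $\Psi(\tilde B_\sigma)$. Choose polynomials $\psi_j$ with $\int_0^1\psi_j(x)x^i\,dx=i!\,I(i=j)$ for $0\le i,j\le J$. On $[t,t+r]$, put
$$w_l(u)=\sum_{j=0}^Jc_{lj}\,r^{-j-1}\psi_j\{(u-t)/r\}.$$
For $D(u)=P_u(A)$ or $Q_u(E)$, (A.1) gives $\int w_lD=\sum_jc_{lj}D^{(j)}(t)+O(r)$, uniformly in the sets. Hence
$$G\ge E\Psi(\tilde B_\sigma)-E\Psi(B_t)-O(r)\ge c .$$
Here $\Omega=Cr^{-J}$, and $nr^{2J}\to\infty$ by assumption. Lemma A.2 completes the proof. ∎

The next two lemmas justify the construction in Section 4.1.

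**Lemma A.3** *For even $J\ge2$ and $R=7\sqrt J$, there is a symmetric density $v\le2\phi$ supported on $[-R,R]$. Its moments up to order $J$ equal those of $\phi$, and none of its even moments exceeds that of $\phi$.*

**Proof.** Let $\|\cdot\|$ be the norm of $L^2(\phi)$. Mehler's formula with parameter $1/7$ gives $\sum_j7^{-j}\mathrm{He}_j(z)^2/j!\le2e^{z^2/8}$. Every polynomial $P$ of degree at most $J$ therefore satisfies
$$P(z)^2\le2\cdot7^Je^{z^2/8}\|P\|^2,\qquad \int_{|z|>R}P^2\phi\le\vartheta\|P\|^2,$$
where $\vartheta=4\cdot7^Je^{-R^2/4}\le1/2$.

Let $P$ be the even polynomial of degree at most $J$ such that $\int_{-R}^RPQ\phi=\int_{|z|>R}Q\phi$ for every such polynomial $Q$. Taking $Q=P$ gives $\|P\|^2/2\le\sqrt\vartheta\,\|P\|$. On $[-R,R]$ it follows that
$$P^2\le32\,(49e^{-49/8})^J<1 .$$
Put $v=(1+P)\phi$ on $[-R,R]$. Then $0\le v\le2\phi$, and the moments up to order $J$ agree.

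For the higher moments we use a classical sign-change argument. As a function of $y=z^2$, the difference $v-\phi$ changes sign at $d\le J/2+1$ points $y_1,\dots,y_d$, and is negative after the last. For $l>J/2$, let $Q$ be the polynomial of degree less than $d$ that interpolates $y^l$ at these points. For $y\ge0$, $y^l-Q(y)$ has the sign of $\prod_i(y-y_i)$. Therefore
$$\int z^{2l}(v-\phi)=\int\{z^{2l}-Q(z^2)\}(v-\phi)\le0.\qquad∎$$

**Lemma A.4** *Let $\sigma\ge\max(50R,M_0)$, $\int h_0\le1$ and $|t|\le M_0$. Then Step 4 is well defined. Consider one subject with $t_i=t$ who is a training subject with probability $1/20$. Otherwise, let the subject receive an independent ticket $U$ and the indicator $\delta=I(t+u+\varepsilon\le U)$, with $\varepsilon$ standard normal. The law $\nu_{t,u}$ of $Y^*$ and the law $Q_{t+u}$ have the same derivatives of orders $0,\dots,J$ at $u=0$. Moreover,*
$$\mathrm{TV}(\nu_{t,u},Q_{t+u})\le|u|^{J+1}/\sqrt{(J+1)!}\,.\tag{A.5}$$

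**Proof.** Note that $\tau>0.999$. Let $a^0$ be $a$ with $v$ replaced by $\phi$. Since $\phi(x)\phi_\tau(z-\rho x)=\phi(z)\phi_\tau(x-\rho z)$,
$$a^0(x,z)=\partial_z\phi_\tau(x-\rho z),\qquad |a|\le2|a^0|\,I(|z-\rho x|\le\tau R).\tag{A.6}$$

*The masses in Step 4 are at most one.* Substitute $x=\rho z+\tau y$ in (A.6). The indicator forces $|y|\ge\sigma(\tau|z|-R)_+$. Hence
$$\int|a(x,z)|\,dx\le(4\rho/\tau)\,\phi\{\sigma(\tau|z|-R)_+\}.$$
As $\tau|z-t|-R\ge\tau(|z|-R')$, we obtain $\int|a(x,z-t)|\,dx\le\frac23h_0(z)$.

*The function $\kappa_t$ is nonnegative.* Its indicator term vanishes outside $[-2,2]$. On $[-2,2]$, (A.6) gives
$$\Lambda_0(x)\le4\rho R\|\phi'\|_\infty/\tau<0.021<\phi(2)-1/40,$$
so $\kappa_t>0$ there.

For $x>2$, write $z=\rho x+\tau V$ with $V\sim v$. Then $x-\rho z=\tau^2x-\rho\tau V>0$, so $a(x,\cdot)\ge0$. Using $\Phi(-z)/\phi(z)=\int_0^\infty e^{-yz-y^2/2}dy$ and the symmetry of $V$,
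$$\frac{\Lambda_0(x)}{\phi(x)}=\int_0^\infty e^{-\rho xy-y^2/2}\Big\{\rho x\,E\cosh(\tau yV)+\frac{\rho^2}{\tau}E[V\sinh(\tau yV)]\Big\}dy .$$
Both expectations are series in the even moments of $V$ with nonnegative coefficients. By Lemma A.3, the right side is at most its value for normal $V$, which is
$$\int_0^\infty(\rho x+\rho^2y)\,e^{-\rho xy-\rho^2y^2/2}\,dy=1 .$$
The case $x<-2$ is symmetric.

*The derivatives agree.* The density of $(Y^*-t)/\sigma$ is
$$\tfrac1{40}I(|t+\sigma x|\le\sigma)+\Lambda_u(x)+\Big(\tfrac{19}{20}-\int\Lambda_u\Big)\frac{\kappa_t(x)}{\int\kappa_t}.$$
At $u=0$ it equals $\phi(x)$. We have $\partial_u\Lambda_u(x)=\int\phi(u-z)a(x,z)\,dz$. For $1\le j\le J$, the $j$th derivative of $\Lambda_u(x)$ at zero is thus $\int\mathrm{He}_{j-1}(z)\phi(z)a(x,z)\,dz$.

This integral involves only moments of $v$ up to order $j$, so we may replace $a$ by $a^0$. By (A.6), $\int\phi(u-z)a^0(x,z)\,dz=\partial_u\phi(x-\rho u)$. Hence $\Lambda_u(x)$ and $\phi(x-\rho u)$ have the same derivatives of orders $1,\dots,J$ at zero. Integrating in $x$ shows that these derivatives of $\int\Lambda_u$ vanish. This proves the claim about derivatives.

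Finally, for each set $E$, the difference $\nu_{t,u}(E)-Q_{t+u}(E)$ has the form $E\chi(u+\varepsilon)$ with $|\chi|\le1$. Its derivative of order $J+1$ is bounded by $\sqrt{(J+1)!}$. Taylor's theorem gives (A.5). ∎

**Proof of Theorem 3.2.** *Case (a).* Put $d_t(z)=(\partial_t^jF(z-t))_{1\le j\le J}$, which is bounded, and $V_t=E\,d_t(Z)d_t(Z)^\top$. Suppose $V_t$ is singular. Then a nontrivial linear combination of $f,\dots,f^{(J-1)}$ vanishes on a set of positive measure. By (A2), $f$ is real analytic, so the combination vanishes everywhere. Taking Fourier transforms near zero gives a contradiction.

By continuity, $V_t^{-1}$ is bounded on $\mathcal T$. Thus $\psi(W)=V_t^{-1}d_t(Z)\{\delta-F(Z-t)\}$ is bounded uniformly in $t$. Under $P_t$, it satisfies $E\psi=0$ and $EB_t\psi^\top=I_J$. For large $\sigma$, we may draw $\xi$ given $W$ with density $1+\psi(W)^\top\tilde B_\sigma$ relative to $q$. Then $\xi\sim q$ and (A.3) holds. Jensen's inequality gives $\sigma\in\Sigma_J$.

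*Case (b).* The sets $\Sigma_J$ decrease, so we may take $J$ even. For large $\sigma$, we have $h\ge h_0$ and Lemma A.4 applies. Produce the ticket by setting $U=Z$ with probability $h_0(Z)/h(Z)$, and leaving it blank otherwise. This defines a kernel acting on $W$. By (A.1), the agreement of derivatives in Lemma A.4 is exactly (A.3). Hence $\sigma\in\Sigma_J$.

*Divergence of $\sigma_J$.* The sets $\Sigma_J$ are nested. They are closed, since (3.1) can be checked on Lipschitz convex functions. They are bounded away from zero, as $\Psi(x)=|x_1|$ shows. If $\sigma_J$ were bounded, some $\sigma$ would therefore belong to all of them.

Fix $t\in\mathcal T$ and $y\in\mathbb R$. Put $\chi_J(W)=\Pr(t+\sigma\xi>y\mid W)$ under the coupling (A.3) of order $J$. Let $\chi\in[0,1]$ be a weak limit point in $L^2(P_t)$. Then $\int\chi\,dP_u$ and $Q_u(y,\infty)$ have the same derivatives of every order at $u=t$. Both are real analytic on $\mathbb R$ by (A2) and (A.1), so they coincide. Evaluating at $u=y$ and $u=y+1$, (A.2) gives
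$$0<\Pr(-1/\sigma<\xi\le0)\le\bar h(y).$$
This is false for large $y$.

The remaining assertions follow from Theorem 3.1. For the first, take $J$ with $1/(J+1)<\gamma$. For the second, take $J$ with $\sigma_J>\sigma$, and pass to a subsequence on which $k\log p\ge n^{1-o(1)}$. ∎

**Proof of Theorem 3.3.** (1) Integrating (3.2) gives $\sigma\ge2C^2\sqrt L$. If $C$ is large, it follows that $\sigma\ge\max(50R,M_0)$ and
$$h(z)\ge6\rho\,e^{-\sigma^2(|z|-R')_+^2/100}\ge2h_0(z).\tag{A.7}$$
So Lemma A.4 applies. With probability tending to one, the training set has between $n/40$ and $n/2$ members.

*The tickets.* Condition on the training set. The remaining $Z_i$ are i.i.d., and Step 3 treats the subjects symmetrically. Given the collection of tickets, their assignment is therefore a uniform permutation. Hence the $U_i$ are i.i.d. They are also independent of the covariates, the errors and the training data.

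With probability $1-O(n^{-5/4})$, all nonblank tickets satisfy $|U_i|\le R'+3\rho\sqrt{\log n}$. This interval meets $O(n)$ cells, and (A.7) gives $h\ge n^{-1/5}$ on them. In each such cell, the expected number of subjects is at least $n^{2/15}/2$. It is also at least twice the expected number of tickets. By Chernoff's bound, with probability tending to one every cell has enough subjects.

On that event, $|U_i-Z_i|\le n^{-2/3}$ for every nonblank ticket. The Kullback–Leibler divergence between Bernoulli laws with parameters $\Phi(Z_i-\mu_i)$ and $\Phi(U_i-\mu_i)$ is at most $(Z_i-U_i)^2/2$. These divergences sum to at most $n^{-1/3}$. At total variation cost $o(1)$, we may thus replace $\delta_i$ in Step 4 by $I(\mu_i+\varepsilon_i\le U_i)$.

*The pilot.* Put $u_i=\mu_i-t_i$ for subjects outside the training set. The following bounds hold with probability tending to one.

- If $N\ge(\log n)^{16}$, Lemma A.1 and (A3) give $\max_i|u_i|\le C(\log n)^3N^{-1/2}\le N^{-1/4}$. In this case $J\ge60\log n/\log N$.
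- Otherwise $\max_i|u_i|\le2M_0$ and $J\ge7\log n/\log\log n$.

In both cases $\sum_i|u_i|^{J+1}/\sqrt{(J+1)!}\le1/n$.

*The output.* Let $\mathcal U$ be the uniform law on $[-\sigma,\sigma]$. For $|\mu|\le M_0$, the measure $Q_\mu^\circ=(20Q_\mu-\mathcal U)/19$ is a probability, because $\phi(2)>1/40$. Given $\mathbf X$ and the training data, the outputs of Step 4 are independent with laws $(20\nu_{t_i,u_i}-\mathcal U)/19$. By (A.5), replacing these laws by $Q^\circ_{\mu_i}$ costs $o(1)$.

The new laws do not involve the pilot. Averaging over the independent choices in Step 1 gives $\prod_i(\mathcal U+19Q^\circ_{\mu_i})/20=\prod_iQ_{\mu_i}$, as required. All the bounds are uniform in $\beta$ and $h$.

(2) Let $J=\lfloor L/16\rfloor$ and $t=g(0)$, and let $y$ attain the minimum in (3.3). Condition (3.3) forces $e^{-cL}\le c$. If $c\le1/25$ is small enough, then $J\ge cL$ and $|y|+|t|+2\le\sqrt J/5$.

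Take $r$ from Lemma A.2. For $\theta\in[0,1)$, let $\ell_{j,\theta}$ be the Lagrange basis polynomials for the nodes $u_{j,\theta}=t+(j+\theta)r/J$, $0\le j<J$. Define $w$ on $[t,t+r)$ by
$$w(u_{j,\theta})=(J/r)\{\ell_{j,\theta}(y+1)-\ell_{j,\theta}(y)\}.$$
Let $D(u)$ be $P_u(A)$ or $Q_u(E)$, so that $|D^{(J)}|\le\sqrt{J!}$. Its interpolation error at $y$ or $y+1$ is at most $(\sqrt J/5)^J/\sqrt{J!}\le3^{-J}$. Averaging over $\theta$ gives
$$\Big|\int wD-\{D(y+1)-D(y)\}\Big|\le2\cdot3^{-J}.$$

The nodes are $r/J$ apart, so $r\|w\|_\infty\le(J^2/r)^J$. Since $\log(J^2/r)\le4\log(\log n+N)$, this is at most $n^{1/4}$.

Apply Lemma A.2 with $d=2$, $E_1=(y,\infty)$, $w_1=w$, $w_2=0$ and $\Omega=n^{1/4}$. We have $Q_{y+1}(E_1)-Q_y(E_1)=\Phi(1/\sigma)-1/2\ge1/(5\sigma)$. By (A.2) and (3.3),
$$G\ge\frac1{5\sigma}-\bar h(y)-4\cdot3^{-J}\ge e^{-cL}\ge n^{-1/8}.$$
Thus $\sqrt n\,G/\Omega\to\infty$, and $\Delta_n(\sigma)\to1$. ∎
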